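# A SHORT PROOF OF THE DEFINITENESS CRITERION FOR M-STEP PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adams determined when m steps of the iteration defined by a symmetric splitting $K=P-Q$, with $P$ nonsingular, give a positive definite preconditioner. Her theorem is proved here by factoring the truncated Neumann series over the roots of unity, which exhibits the inverse of the preconditioner as $XBX^*$, with $B=P^{-1}$ for odd m and $B=P+Q$ for even m. The proof treats both parities together, uses no diagonalization, matrix square root or law of inertia, and requires of $K$ only that it be symmetric.

## 1. Introduction

Consider a real symmetric $N\times N$ system of linear equations

$$Ku=f. \tag{1.1}$$

When $K$ is positive definite, (1.1) can be solved by the conjugate gradient method with any symmetric positive definite preconditioner $M$; see Concus, Golub, and O'Leary [1976]. Adams [1983] studied the matrices $M$ obtained from m steps of a stationary iteration with a symmetric splitting, and her main theorem says exactly which of them are positive definite. Our purpose is to give a simpler proof of that theorem.

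Section 2.1 contains the proof, compares it with those of Adams [1983] and Morikuni [2015], and derives Adams's companion theorem on convergence. Sections 2.2 and 2.3 apply the same factorization to indefinite preconditioners and to a class of parametrized ones.

## 2. m-Step Preconditioners

### 2.1. Definiteness of M

Throughout, $K=P-Q$ is a splitting into real matrices with $P$ nonsingular, $G=P^{-1}Q$, and $m\ge1$. Starting from $y^{(0)}=0$, the iteration $Py^{(k+1)}=Qy^{(k)}+r$ produces $y^{(m)}=Wr$, where

$$W=(I+G+\cdots+G^{m-1})P^{-1}. \tag{2.1}$$

When $W$ is nonsingular, the m-step preconditioner is

$$M=W^{-1}=P(I+G+\cdots+G^{m-1})^{-1}. \tag{2.2}$$

An asterisk denotes the conjugate transpose. We use two immediate consequences of the definition of positive definiteness. First, it is preserved by inversion and by $A\mapsto XAX^*$ for nonsingular $X$. Second, for real symmetric $A$ it may be tested on either real or complex vectors, since $(a+ib)^*A(a+ib)=a^TAa+b^TAb$ for real $a$ and $b$.

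Theorem 1 of Adams [1983] is the case of the following statement in which $K$ is positive definite.

**Theorem 1.**

*Suppose that $K=P-Q$ and $P$ are symmetric, with $P$ nonsingular. Then*

*(1) $W$ is symmetric, and so is $M$ whenever it exists.*

*(2) for odd m, $M$ exists and is positive definite if and only if $P$ is positive definite.*

*(3) for even m, $M$ exists and is positive definite if and only if $P+Q$ is positive definite.*

**Proof**

Put $z_j=e^{2\pi ij/m}$ and $F_j=Q-z_jP$. Since $1+t+\cdots+t^{m-1}=\prod_{j=1}^{m-1}(t-z_j)$ and $G-z_jI=P^{-1}F_j$, we have

$$W=P^{-1}F_1P^{-1}F_2\cdots P^{-1}F_{m-1}P^{-1}. \tag{2.3}$$

Here $P^{-1}$ is Hermitian and $F_j^*=F_{m-j}$, so factors equally far from the two ends are conjugate transposes of each other. Let $X$ be the product of the first $m-1$ of these $2m-1$ factors ($X=I$ if $m=1$), and let $B$ be the middle factor. Then

$$W=XBX^*,\qquad B=\begin{cases}P^{-1}, & m\text{ odd},\\ F_{m/2}=P+Q, & m\text{ even}.\end{cases} \tag{2.4}$$

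Thus the real matrix $W$ is symmetric, which is (1). For (2) and (3) we must show that $W$ is positive definite exactly when $B$ is, and by (2.4) it is enough that either condition makes $X$ nonsingular.

If $W$ is positive definite, it is nonsingular, and so is its factor $X$. If $B$ is positive definite, let $F_jx=0$, where $F_j$ is a factor of $X$, so that $0<j<m/2$. Then

$$x^*Qx=z_j\,x^*Px. \tag{2.5}$$

Both forms are real and $z_j$ is not, so both forms vanish. Since $P$ or $P+Q$ is positive definite, $x=0$. Hence every factor of $X$ is nonsingular. ∎

For example, when $m=3$ and $m=4$, equation (2.4) reads

$$W=\big[P^{-1}(Q-z_1P)\big]\;P^{-1}\;\big[(Q-\bar z_1P)P^{-1}\big]$$

and

$$W=\big[P^{-1}(Q-iP)P^{-1}\big]\;(P+Q)\;\big[P^{-1}(Q+iP)P^{-1}\big],$$

respectively. The parity of m matters because $-1$, which is its own conjugate, is one of the $z_j$ only when m is even.

If $K$ is positive definite, then (2.5) forces $x^*Kx=0$, so $X$ is always nonsingular. In that setting $M$ fails to exist only when m is even and $P+Q$ is singular.

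Dubois, Greenbaum, and Rodrigue [1979] obtained the definiteness of $M$ when $K$ and $P$ are symmetric positive definite and the spectral radius $\rho(G)$ is less than 1. Adams [1983] found the necessary and sufficient conditions. She uses $K^{1/2}$ to show that $G$ has real eigenvalues, and examines a different polynomial in $G$ for each parity. She then applies four times a lemma on products of matrices, whose proof uses a square root and the law of inertia. The extension to arbitrary symmetric $K$ is due to Morikuni [2015, Theorem 2.6], who follows the same plan with three lemmas on eigenvalues.

For positive definite $K$, those arguments can be shortened by the standard technique of simultaneous diagonalization. One chooses $V$ with $V^TKV=I$ and $V^TPV=\operatorname{diag}(d_k)$, and determines for each parity the sign of $1-(1-1/d_k)^m$. That route still rests on the spectral theorem and uses the definiteness of $K$. The proof above needs neither. Beyond the definitions it uses only the factorization of $t^m-1$, and it reads the symmetry and all four implications from one identity.

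The ingredients are classical. Pairing conjugate zeros is the usual way to write a nonnegative real polynomial as a squared modulus; see Pólya and Szegő [1976, Part VI]. Step (2.5) is the familiar reason why a definite Hermitian pencil has no nonreal eigenvalues. The extraction of the factor $P+Q$ for even m occurs in equation (2.6) of Adams [1983]. The contribution here is the arrangement (2.3)–(2.4), which we have not found in earlier work on these preconditioners.

Theorem 1 also gives a short proof of Theorem 2 of Adams [1983]. Since $P^{-1}K=I-G$, equation (2.1) implies

$$WK=I-G^m. \tag{2.6}$$

Consequently, if $\rho(G)<1$, then $K$ is nonsingular and $W\to K^{-1}$ as $m\to\infty$.

**Theorem 2.**

*Under the hypotheses of Theorem 1, suppose also that $K$ is positive definite. Then $P+Q$ is positive definite if and only if $\rho(G)<1$.*

**Proof**

If $\rho(G)<1$, the symmetric matrices $W$ converge to the positive definite matrix $K^{-1}$. Hence $W$ is positive definite for some even m, and so is $P+Q$ by Theorem 1.

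The other direction is the standard argument. If $P+Q$ is positive definite, so is $2P=K+(P+Q)$. For $Gx=\lambda x$ with $x\ne0$,

$$(1\pm\lambda)\,x^*Px=x^*(P\pm Q)x>0,$$

and therefore $-1<\lambda<1$. ∎

### 2.2. Analysis of the Inertia

Equation (2.4) also describes $M$ when it is indefinite. The inertia of a Hermitian matrix consists of its numbers of positive, negative and zero eigenvalues. In this subsection only, we use Sylvester's law of inertia: if $A$ is Hermitian and $X$ is nonsingular, then $A$ and $XAX^*$ have the same inertia (Horn and Johnson [1985]).

**Corollary 1.**

*Assume the hypotheses of Theorem 1.*

*(1) If $M$ exists, it has the inertia of $P$ for odd m and that of $P+Q$ for even m.*

*(2) If $\rho(G)<1$, then $K$, $P$ and $P+Q$ have the same inertia.*

**Proof**

If $M$ exists, then $X$ in (2.4) is nonsingular. Since inversion preserves inertia, Sylvester's law gives (1).

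If $\rho(G)<1$, then $W\to K^{-1}$. By continuity of the eigenvalues, $M$ exists and has the inertia of $K$ for all large m. Applying (1) to a large odd m and a large even m gives (2). ∎

The assertion about $K$ and $P$ in part (2) was proved by Wathen [2024] by a homotopy between these two matrices.

### 2.3. Parametrizing the Preconditioner

Following Johnson, Micchelli, and Paul [1983], Adams also considers inverse preconditioners of the form

$$W_p=p(G)P^{-1},\qquad p(t)=\alpha_0+\alpha_1t+\cdots+\alpha_{m-1}t^{m-1}, \tag{2.7}$$

with real coefficients. The proof of Theorem 1 carries over when $p$ has at most one real zero.

**Theorem 3.**

*Assume the hypotheses of Theorem 1, and let $\alpha_{m-1}>0$.*

*(1) If $p$ has no real zero, then $W_p$ is symmetric positive definite if and only if $P$ is.*

*(2) If $p$ has exactly one real zero $\gamma$, counted with multiplicity, then $W_p$ is symmetric positive definite if and only if $Q-\gamma P$ is.*

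**Proof**

Number the zeros of $p$ as $z_1,\dots,z_{m-1}$ so that $\bar z_j=z_{m-j}$. The real zero, if there is one, is then $z_{m/2}$. With $F_j=Q-z_jP$, the calculation leading to (2.4) gives $W_p=\alpha_{m-1}XBX^*$, where $B=P^{-1}$ in case (1) and $B=Q-\gamma P$ in case (2).

If $W_p$ is positive definite, its factor $X$ is nonsingular. If $B$ is positive definite and $F_jx=0$ with $0<j<m/2$, then (2.5) gives $x^*Px=x^*Qx=0$. Thus $x=0$, and again $X$ is nonsingular. Both equivalences follow. ∎

## 3. Summary and Conclusions

For a symmetric splitting with $P$ nonsingular, the inverse of the m-step preconditioner is a product whose factors pair off as conjugate transposes around a middle factor, either $P^{-1}$ or $P+Q$. Adams's criterion follows directly, in the generality given to it by Morikuni and without spectral theory. The same identity determines the inertia of the preconditioner whenever it exists, and it extends to real polynomials with positive leading coefficient and at most one real zero, counted with multiplicity.
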